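\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Tr}{\operatorname{tr}}
\newcommand{\Emb}{\mathbb{E}}
\newcommand{\Rmb}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\wn}[1]{\|#1\|_{\mathrm w}}

\title{On the Converse of Consistency in Distributed Dynamic State Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conservativeness of the distributed hybrid information fusion (DHIF) filter of Wang and Ren is studied.
The covariance reported by each agent is known to dominate its true error covariance.
We ask whether a converse holds with a constant that does not depend on the network.
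The process noise covariance is assumed nonsingular and normalized to the identity, and the reported covariances are assumed bounded.
The graph, sensors and fusion weights may vary with time, but not with the data.
For a random walk in any dimension, we prove that the reported mean squared error of the prior estimates is at most twice the true one in the long-run network average.
This average weights the agents by their influence, and is uniform for doubly stochastic weights.
The constant $2$ is sharp, and it also holds for the asymptotic worst-agent variance.
For the posterior estimates the averaged bound holds with $5/2$, whereas the Kullback--Leibler average filter admits no constant.
For general linear dynamics, a network-independent constant for the averaged prior errors exists if and only if the transition matrix is power bounded.
The constant-velocity model fails this condition, but it admits a worst-agent constant when only positions are measured.
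\end{abstract}

\section{Introduction}
A filter returns an estimate together with a covariance, and is called \emph{consistent} when this reported covariance dominates the true one.
Covariance Intersection (CI, \cite{CI}) secures consistency under unknown correlations, at a price that can be large.
Applied once to $N$ independent estimates of equal variance, with equal weights, it overstates the variance by the factor $N$.
A distributed filter applies CI at every agent and every time instant, and the agents never learn their true covariances.
One may therefore expect the reported covariance of a large network to say very little about its actual accuracy.
This paper asks how far apart the two can be.

\emph{Related work}.
Ref. \cite{WR} proposes the distributed hybrid information fusion (DHIF) filter, which applies CI to the neighbors' priors and then adds their measurements with full weight.
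It proves consistency and boundedness, and compares the reported covariance with those of the Kullback--Leibler average (KLA, \cite{KLA}) and the information-consensus filter (ICF, \cite{ICF}).
It stresses that excessive conservativeness should be avoided, but does not bound it.
Boundedness under weaker conditions is obtained in \cite{WR18,He,Hu}.
The closest work is \cite{Qian}, which proves convergence for fixed weights and expresses the true steady-state covariance through a Lyapunov equation for the whole network.
Periodic systems are treated in \cite{Hu}.
These results evaluate a given, fully known network.
Ref. \cite{Lyu} compares nominal and true covariances of a consensus-on-measurements filter under mismatched noise models.
Ref. \cite{Rein} shows that CI is optimal for one fusion of two estimates against the worst correlation, which need not be the correlation that a running filter produces.
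Ref. \cite{Julier} seeks to reduce conservativeness by estimating the degree of independence.
We know of no earlier network-independent bound on the ratio of the reported to the true covariance.

\emph{Contributions}.
Under Assumptions \ref{A:noise}--\ref{A:bdd} below (nonsingular process noise, a data-independent network, and bounded reported covariances), three results are proved.
Theorem \ref{T:two} gives the factor $2$ for the prior estimates of a random walk, or of a rotation with isotropic noise and damping, both in the network average and for the worst agent.
The factor is sharp in the undamped case.
Theorem \ref{T:iff} shows that a network-independent factor for the averaged prior errors exists exactly for power-bounded dynamics.
Theorem \ref{T:cv} gives a worst-agent factor for constant-velocity tracking with position sensors, the model simulated in \cite{WR}.
The reason behind these bounds is that all agents see the same process noise.
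Fusion can average measurement noise away without reporting the gain, but the process noise alone accounts for a fixed share of what is reported.

\section{Preliminaries}
\subsection{Notations}
The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, spectral and Frobenius norms, and $\preceq$ is the positive semidefinite order.
Unless another limit is named, $o(1)$ tends to zero as the time $k\to\infty$ for a fixed network.
A matrix $F$ is \emph{power bounded} if $\kappa\triangleq\sup_{t\ge0}\|F^t\|<\infty$.
Equivalently, its eigenvalues lie in the closed unit disk and those on the unit circle are semisimple.

\subsection{Graphs and Network Averages}
The agents are $1,\dots,N$. The inclusive neighborhood $J_i$ consists of $i$ and the agents from which it receives messages.
At time $k\ge1$, agent $i$ uses weights $\omega^{(k)}_{ij}\ge0$ that are supported on $J_i$ and sum to one.
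They form a stochastic matrix $D_k$.

An \emph{absolute probability sequence} is a sequence of probability vectors with $\pi_k^\top D_k=\pi_{k-1}^\top$ for all $k\ge1$.
One always exists \cite{Blackwell}, and we fix any one.
For doubly stochastic weights we take the uniform vector.
For constant weights one may take a stationary distribution.

\begin{definition}[Network average and worst agent]
For bounded arrays of numbers $b_{i,k}$ and matrices $X_{i,k}$, let
\[
\av{b}\triangleq\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\sum_i\pi_{i,k}b_{i,k},
\qquad
\wn{X}\triangleq\limsup_{k\to\infty}\max_i\|X_{i,k}\|.
\]
\end{definition}

The average is monotone and ignores $o(1)$ terms, and $\av{b-c}\le0$ implies $\av b\le\av c$.
The next lemma is the usual way of using $\pi_k$ in the analysis of consensus; see, e.g., \cite{Touri}.

\begin{lemma}\label{L:tel}
If $b$ and $b^-$ are bounded and $b_{i,k}\le\sum_j\omega_{ij}^{(k)}b^-_{j,k}$, then $\av{b_{i,k}-b^-_{i,k+1}}\le0$.
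\end{lemma}
\begin{proof}
The $k$th term of the average is at most $\sum_j\pi_{j,k-1}b^-_{j,k}-\sum_i\pi_{i,k}b^-_{i,k+1}$, and these terms telescope.
\end{proof}

\subsection{Two Inequalities}
\begin{lemma}[\cite{Carlen,HP}]\label{L:jensen}
Let $\phi$ be continuous, convex and nondecreasing on an interval.
On symmetric matrices with spectra in that interval, $X\mapsto\Tr\phi(X)$ is convex and nondecreasing.
For two such matrices $X_1,X_2$ and for $C_1^\top C_1+C_2^\top C_2=I$,
\[
\Tr\phi(C_1^\top X_1C_1+C_2^\top X_2C_2)\le\Tr\big(C_1^\top\phi(X_1)C_1+C_2^\top\phi(X_2)C_2\big).
\]
\end{lemma}

The second inequality is a discrete form of the classical bound $f(0)^2\le2\|f\|_2\|f'\|_2$ on a half-line.

\begin{lemma}\label{L:seq}
Let $f_0,\dots,f_{T+1}$ be vectors with $|f_0|=1$ and $f_{T+1}=0$.
Put $a=\sum_{t=0}^T|f_t|^2$ and $d=\sum_{t=0}^T|f_t-f_{t+1}|^2$. Then
\begin{equation}\label{E:seq1}
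1/d\le4a-2 .
\end{equation}
Moreover, for $g\in(0,1)$ and $\epsilon=(1-g^2)a-1$,
\begin{equation}\label{E:seq2}
d\ge\frac{1-g}{1+g}\Big(1-\frac\epsilon g\Big).
\end{equation}
\end{lemma}
\begin{proof}
Telescoping $|f_t|^2$ and applying the Cauchy--Schwarz inequality gives
$1+d=2\sum_tf_t^\top(f_t-f_{t+1})\le2\sqrt{ad}$.
Squaring and dividing by $d$ gives \eqref{E:seq1}.
Using $2\sqrt{ad}\le d/(1-g)+(1-g)a$ gives \eqref{E:seq2}.
\end{proof}

\section{Problem Formulation}
As in \cite{WR}, the state $x_k\in\Rmb^n$ and the measurements obey
\[
x_{k+1}=Fx_k+Bw_k,\qquad z_{i,k}=H_ix_k+v_{i,k},\qquad k\ge1,
\]
where $w_k\sim\mathcal N(0,Q)$ and $v_{i,k}\sim\mathcal N(0,R_i)$ with $R_i\succ0$.
An agent without a sensor has $H_i=0$.
Write $M_{i,k}$ and $P_{i,k}$ for the reported prior and posterior covariances, denoted $P_{i,k|k-1}$ and $P_{i,k|k}$ in \cite{WR}.
With $S_{i,k}\triangleq\sum_{j\in J_i}H_j^\top R_j^{-1}H_j$, the DHIF is
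\begin{align}
P_{i,k}^{-1}&=\sum_j\omega^{(k)}_{ij}M_{j,k}^{-1}+S_{i,k},\label{E:upd}\\
P_{i,k}^{-1}\hat x_{i,k|k}&=\sum_j\omega^{(k)}_{ij}M_{j,k}^{-1}\hat x_{j,k|k-1}+\sum_{j\in J_i}H_j^\top R_j^{-1}z_{j,k},\label{E:est}\\
M_{i,k+1}&=FP_{i,k}F^\top+BQB^\top,\qquad\hat x_{i,k+1|k}=F\hat x_{i,k|k}.\label{E:pred}
\end{align}
The errors are $\eta^-_{i,k}=\hat x_{i,k|k-1}-x_k$ and $\eta_{i,k}=\hat x_{i,k|k}-x_k$.
Their second-moment matrices are the true covariances $\tilde M_{i,k}$ and $\tilde P_{i,k}$.

\begin{assumption}\label{A:noise}
$BQB^\top\succ0$. The noises are white, mutually independent and independent of the initial errors.
Also, $M_{i,1}\succ0$ and $M_{i,1}\succeq\tilde M_{i,1}$.
\end{assumption}
\begin{assumption}\label{A:det}
The graph, the matrices $H_i,R_i$ and the weights may depend on $k$, but are deterministic.
\end{assumption}
\begin{assumption}\label{A:bdd}
There is $\bar m>1$ such that $M_{i,k}\preceq\bar mI$ for all $i$ and $k$.
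\end{assumption}

Assumption \ref{A:det} covers the trace-optimal weights of \cite{WR}, which depend only on the reported covariances.
Sufficient conditions for Assumption \ref{A:bdd} are given in \cite[Theorem 2]{WR}. The number $\bar m$ enters none of our final constants.
By \eqref{E:upd}, $P_{i,k}\preceq\bar mI$ as well.

For given weights, the DHIF commutes with linear changes of coordinates.
\emph{We use coordinates in which $BQB^\top=I$, and write $w_k$ for $Bw_k$.}
Thus $\Tr M$ stands for $\Tr((BQB^\top)^{-1}M)$ in the original coordinates.
Inside $\av\cdot$, the prior quantities attached to $(i,k)$ are $M_{i,k+1}$ and $\tilde M_{i,k+1}$.

By \cite[Theorem 1]{WR}, $\tilde M_{i,k}\preceq M_{i,k}$ and $\tilde P_{i,k}\preceq P_{i,k}$.
Our objective is to decide when
\[
\av{\Tr M}\le C\av{\Tr\tilde M}\qquad\text{or}\qquad\wn M\le C\wn{\tilde M}
\]
holds with $C$ independent of $N$, the graph, the sensors and the weights.
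A bound for each agent separately is impossible, as Section \ref{S:ex} shows.

\section{Conservativeness of the Hybrid Information Fusion}
\subsection{Response to the Process Noise}
In this subsection $F$ is arbitrary. Let $G_{i,k}\triangleq M_{i,k+1}^{-1}FP_{i,k}$, so that $G_{i,k}F^\top=I-M_{i,k+1}^{-1}$.
For $0\le t\le k-1$, define
\begin{equation}\label{E:U}
U^-_{i,k}(0)=I,\qquad U_{i,k}(t)=\sum_j\omega^{(k)}_{ij}U^-_{j,k}(t),\qquad U^-_{i,k+1}(t+1)=G_{i,k}U_{i,k}(t).
\end{equation}
For $0\le t\le k-2$, put $W_{i,k}(t)=U_{i,k}(t)-U_{i,k}(t+1)F^\top$, and define $W^-$ from $U^-$ in the same way.

\begin{lemma}\label{L:resp}
For $k\ge2$, with the indices $(i,k)$ omitted,
\begin{equation}\label{E:resp}
M^{-1}\tilde MM^{-1}\succeq\sum_{t=0}^{k-2}W^-(t)W^-(t)^\top,\qquad
P^{-1}\tilde PP^{-1}\succeq S+\sum_{t=0}^{k-2}W(t)W(t)^\top.
\end{equation}
In particular,
\begin{equation}\label{E:fresh}
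\tilde P\succeq P-P^2/4 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\zeta=P^{-1}\eta$ and $\zeta^-=M^{-1}\eta^-$. By \eqref{E:upd}--\eqref{E:pred},
\[
\zeta_{i,k}=\sum_j\omega^{(k)}_{ij}\zeta^-_{j,k}+\sum_{j\in J_i}H_j^\top R_j^{-1}v_{j,k},
\qquad
\zeta^-_{i,k+1}=G_{i,k}\zeta_{i,k}-M_{i,k+1}^{-1}w_k .
\]
Since $W^-_{i,k+1}(0)=M_{i,k+1}^{-1}$, induction with \eqref{E:U} shows that $-w_{k-1-t}$ has coefficient $W^-_{i,k}(t)$ in $\zeta^-_{i,k}$ and $W_{i,k}(t)$ in $\zeta_{i,k}$.
The measurement noises of time $k$ contribute exactly $S_{i,k}$ to the covariance of $\zeta_{i,k}$.
Discarding the remaining terms, which are independent of these, gives \eqref{E:resp}.

The matrix $W(0)=P^{-1}-S$ is symmetric, so $W(0)^2\succeq W(0)-I/4$.
Hence $P^{-1}\tilde PP^{-1}\succeq P^{-1}-I/4$, which is \eqref{E:fresh}.
\end{proof}

The matrices $U$ have a control interpretation, of the kind familiar for the coupled Riccati equations of Markov jump systems \cite{Costa}.
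Fix $(i,k)$ and $x\in\Rmb^n$.
Let $i_0=i,i_1,\dots,i_{k-1}$ be a Markov chain whose step from $i_t$ to $i_{t+1}$ has transition matrix $D_{k-t}$.
A sequence $y'_t$ is \emph{adapted} if $y'_t$ is a function of $i_0,\dots,i_t$.
For such a sequence let $\Phi_t(y')=\Emb[y_t'^\top P_{i_t,k-t}^{-1}y'_t]$, with the expectation taken over the chain.
Define $y_0=x$ and $y_{t+1}=G_{i_{t+1},k-t-1}^\top y_t$, and write $\Phi_t=\Phi_t(y)$.

\begin{lemma}\label{L:walk}
One has $\Emb y_t=U_{i,k}(t)^\top x$. Every adapted sequence satisfies, for $t\le k-2$,
\begin{equation}\label{E:dp}
\Phi_t(y')-\Phi_{t+1}(y')\le\Emb\big[y_t'^\top S_{i_t,k-t}\,y'_t+|y'_t-Fy'_{t+1}|^2\big],
\end{equation}
with equality for $y'=y$.
Moreover, $U_{i,k}(t)$ and $U^-_{i,k}(t)$ decay exponentially in $t$, uniformly in $i$ and $k$.
\end{lemma}
\begin{proof}
By \eqref{E:U}, $U_{i,k}(t)=\Emb[G_{i_1,k-1}\cdots G_{i_t,k-t}]$, which proves the first claim.
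Completing the square gives
\begin{equation}\label{E:var}
u^\top(FPF^\top+I)^{-1}u=\min_{u'}\big(|u-Fu'|^2+u'^\top P^{-1}u'\big),
\end{equation}
with minimizer $u'=PF^\top(FPF^\top+I)^{-1}u$.
Inserting this in \eqref{E:upd} gives \eqref{E:dp} and its equality case.

Next, $y_t-Fy_{t+1}=M_{i_{t+1},k-t}^{-1}y_t$ and $M^{-2}\succeq M^{-1}/\bar m$.
Equality in \eqref{E:dp}, together with \eqref{E:upd}, gives $\Phi_t-\Phi_{t+1}\ge\Phi_t/\bar m$.
Also $\Phi_1\le|x|^2$ by \eqref{E:var}.
Thus $|\Emb y_t|^2\le\bar m\Phi_t\le\bar m(1-1/\bar m)^{t-1}|x|^2$ for $t\ge1$.
The claim for $U^-$ follows because $\|G_{i,k}\|\le\bar m\|F\|$.
\end{proof}

\subsection{The Factor Two}
In this subsection,
\begin{equation}\label{E:iso}
F=\alpha O,\qquad O\text{ orthogonal},\qquad0<\alpha\le1 .
\end{equation}
This includes the random walk $F=I$ with any nonsingular process noise covariance.

For each $(i,k)$, choose an orthonormal eigenbasis $e_1,\dots,e_n$ of $P_{i,k}$, with eigenvalues $p_l$.
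Then $Oe_1,\dots,Oe_n$ are principal axes of $M_{i,k+1}$.
The reported and true prior variances along them are
\[
m_l=1+\alpha^2p_l,\qquad\tilde m_l=(Oe_l)^\top\tilde M_{i,k+1}Oe_l\ge1 .
\]
Define
\[
V_{i,k}=\sum_{t=0}^{k-1}\alpha^{2t}U_{i,k}(t)U_{i,k}(t)^\top,\qquad
g_l=1-\frac1{m_l},\qquad
\epsilon_l=(1-g_l^2)\,e_l^\top V_{i,k}e_l-1,
\]
and define $V^-_{i,k}$ from $U^-$ in the same way.
For a single scalar Kalman filter in steady state, $\epsilon_l=0$.
So $\epsilon_l$ compares the memory of an agent with that of a single filter reporting the same variance.
The key fact is that, on average, the agents do not remember longer.

\begin{lemma}\label{L:mem}
Under \eqref{E:iso}, $\av{\sum_lh(m_l)\epsilon_l}\le0$ for every nondecreasing $h:[1,\infty)\to[0,\infty)$.
\end{lemma}
\begin{proof}
The matrices $V$ and $V^-$ dominate $I$, and are bounded by Lemma \ref{L:walk}.
Let $\Gamma=\sum_lg_le_le_l^\top$, so that $\alpha G_{i,k}=O\Gamma$.
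By \eqref{E:U} and the convexity of $U\mapsto UU^\top$,
\begin{equation}\label{E:V}
V_{i,k}\preceq\sum_j\omega^{(k)}_{ij}V^-_{j,k},\qquad V^-_{i,k+1}=O(I+\Gamma V_{i,k}\Gamma)O^\top .
\end{equation}
The map $\psi(m)=m^2/(2m-1)$ is an increasing bijection of $[1,\infty)$, and $\psi(m_l)=1/(1-g_l^2)$.
Put $\phi(s)=\int_1^sh(\psi^{-1}(r))\,dr$.
This function is convex and nondecreasing, and has the subgradient $h(m)$ at $\psi(m)$.
Lemmas \ref{L:tel} and \ref{L:jensen} and the first relation in \eqref{E:V} give
\begin{equation}\label{E:phi}
\av{\Tr\phi(V_{i,k})-\Tr\phi(V^-_{i,k+1})}\le0 .
\end{equation}
Now apply Lemma \ref{L:jensen} to the second relation, with $C_1=\Gamma$, $X_1=V_{i,k}$, $C_2=(I-\Gamma^2)^{1/2}$ and $X_2=(I-\Gamma^2)^{-1}$.
This gives
\[
\Tr\phi(V_{i,k})-\Tr\phi(V^-_{i,k+1})\ge\sum_l(1-g_l^2)\big[e_l^\top\phi(V_{i,k})e_l-\phi(\psi(m_l))\big].
\]
Since $\phi$ lies above its supporting line at $\psi(m_l)$, the bracket is at least $h(m_l)\big(e_l^\top V_{i,k}e_l-\psi(m_l)\big)$.
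The right-hand side is therefore at least $\sum_lh(m_l)\epsilon_l$, and \eqref{E:phi} finishes the proof.
\end{proof}

\begin{theorem}\label{T:two}
Suppose that Assumptions \ref{A:noise}--\ref{A:bdd} and \eqref{E:iso} hold.

(a) For every nondecreasing $h:[1,\infty)\to[0,\infty)$,
\begin{equation}\label{E:master}
\Big\langle\sum_{l=1}^nh(m_l)\Big(\frac{m_l}{\tilde m_l}-2\Big)\Big\rangle\le0 .
\end{equation}
In particular, $\av{\Tr M}\le2\av{\Tr\tilde M}$.

(b) Every agent satisfies $\tilde M_{i,k}\succeq M_{i,k}^2/(2\wn M-1)-o(1)I$. In particular, $\wn M\le2\wn{\tilde M}$.

(c) The posterior estimates satisfy $\av{\Tr P}\le\frac52\av{\Tr\tilde P}$.
\end{theorem}
\begin{proof}
For a unit vector $e$, apply Lemma \ref{L:seq} to $f_t=F^tU^-_{i,k}(t)^\top e$ for $t\le k-1$, with $f_k=0$.
For $t\le k-2$ we have $f_t-f_{t+1}=F^tW^-_{i,k}(t)^\top e$, and $f_{k-1}=o(1)$ by Lemma \ref{L:walk}.
Since $\|F\|\le1$, Lemma \ref{L:resp} gives, uniformly in $e$,
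\begin{equation}\label{E:ad}
a=e^\top V^-_{i,k}e,\qquad d\le e^\top M_{i,k}^{-1}\tilde M_{i,k}M_{i,k}^{-1}e+o(1).
\end{equation}
The same holds with $U,V,P,\tilde P$ in place of $U^-,V^-,M,\tilde M$.

(a) Use \eqref{E:ad} at time $k+1$ with $e=Oe_l$.
By \eqref{E:V}, $a=(1+g_l^2\epsilon_l)/(1-g_l^2)$.
Also $d\le\tilde m_l/m_l^2+o(1)$, where $\tilde m_l/m_l^2\ge\bar m^{-2}$.
Hence \eqref{E:seq1} yields
\[
\frac{m_l}{\tilde m_l}\le(1-g_l)(4a-2)+o(1)=\frac{2(1+g_l^2)}{1+g_l}+\frac{4g_l^2}{1+g_l}\,\epsilon_l+o(1).
\]
The first term is at most $2$, and the coefficient of $\epsilon_l$ is a nonnegative increasing function of $m_l$.
Multiplying by $h(m_l)$ and applying Lemma \ref{L:mem} gives \eqref{E:master}.
For the trace bound, take $h(m)=m$ and use
\begin{equation}\label{E:tan}
m/\tilde m-2\ge2-4\tilde m/m .
\end{equation}

(b) Fix $b>\wn M$ and let $g=1-1/b$. For large $k$, all the matrices $\Gamma$ have norm at most $g$.
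Then \eqref{E:V} gives $\max_i\|V^-_{i,k+1}\|\le1+g^2\max_i\|V^-_{i,k}\|$, so $\wn{V^-}\le1/(1-g^2)$.
By \eqref{E:seq2} and \eqref{E:ad},
\[
M_{i,k}^{-1}\tilde M_{i,k}M_{i,k}^{-1}\succeq\Big(\frac1{2b-1}-o(1)\Big)I .
\]
Let $b\downarrow\wn M$. Taking norms gives $\wn{\tilde M}\ge\wn M^2/(2\wn M-1)\ge\wn M/2$.

(c) If $p_l\le2$, then $e_l^\top\tilde P_{i,k}e_l\ge p_l/2$ by \eqref{E:fresh}.
If $p_l>2$, the posterior form of \eqref{E:ad} and \eqref{E:seq2} with $g=g_l$ give
\[
e_l^\top\tilde P_{i,k}e_l\ge\frac{p_l^2}{2\alpha^2p_l+1}-\frac{m_l(m_l-1)}{\alpha^4(2m_l-1)}\,\epsilon_l-o(1),
\]
and the first term is at least $2p_l/5$.
Let $h(m)=m(m-1)/(\alpha^4(2m-1))$ for $m>1+2\alpha^2$, and $h(m)=0$ otherwise. This function is nondecreasing.
We have shown that $\frac25\Tr P_{i,k}-\Tr\tilde P_{i,k}\le\sum_lh(m_l)\epsilon_l+o(1)$, so Lemma \ref{L:mem} applies.
\end{proof}

\begin{remark}
With $h=1$, \eqref{E:master} says that the ratio $m_l/\tilde m_l$, averaged over agents, times and axes, is at most $2$.
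Each ratio is at least $1$ by consistency. Hence those exceeding $\rho>1$ have total weight at most $1/(\rho-1)$.
By \eqref{E:tan}, the expected normalized estimation error squared, $\Tr(M^{-1}\tilde M)$, has network average between $n/2$ and $n$.
\end{remark}

\subsection{Sharpness}
Let $F$ be arbitrary and $S\succ0$.
The \emph{uniform ring} consists of $N\ge3$ agents on an undirected cycle, with weights $1/3$, sensors $H_i=I$ and $R_i=3S^{-1}$, and a common initial covariance.
All agents report the covariances of one Kalman filter with measurement information $S$.
In particular, the weights $1/3$ are trace-optimal in the sense of \cite{WR}.
By standard Riccati theory \cite{AM}, these covariances converge to limits $M$ and $P$, and $A\triangleq FPM^{-1}$ is Schur stable.
Put $M_0\triangleq\sum_{t\ge0}A^t(A^t)^\top$.

\begin{lemma}\label{L:ring}
On the uniform ring the true prior covariances converge to a common limit $\tilde M$.
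For an integer $\tau$ that depends only on $N$,
\begin{equation}\label{E:ring}
\tilde M\preceq M_0+\frac4NM+\Big[F^\tau M(F^\tau)^\top-M+\sum_{t<\tau}F^t(F^t)^\top\Big].
\end{equation}
\end{lemma}
\begin{proof}
Let $D$ be the weight matrix. The limiting error recursion is stable and reads
\[
\eta^-_{i,k+1}=\sum_jD_{ij}\big(A\eta^-_{j,k}+FPSv_{j,k}\big)-w_k .
\]
With $\Theta_t=A^tFPSPF^\top(A^t)^\top$ and $\gamma_t=3\sum_j\big((D^{t+1})_{ij}\big)^2$, it follows that
\begin{equation}\label{E:ringex}
\tilde M=M_0+\sum_{t\ge0}\gamma_t\Theta_t,\qquad\text{whereas}\qquad M=M_0+\sum_{t\ge0}\Theta_t .
\end{equation}
Here $\gamma_t\le1$ and $\gamma_t\to3/N$. Choose $\tau$ so that $\gamma_t\le4/N$ for $t\ge\tau$.

It remains to bound $\sum_{t<\tau}\Theta_t$ by the bracket in \eqref{E:ring}.
Let $e$ be the prior error of the single steady-state Kalman filter, and let $e'$ be its error when the last $\tau$ measurements are ignored.
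By the orthogonality principle, $e-e'$ is uncorrelated with $e$, so its covariance equals the bracket.
The last $\tau$ measurement noises do not appear in $e'$. They therefore contribute $\sum_{t<\tau}\Theta_t$ to this covariance.
\end{proof}

\begin{corollary}
For every orthogonal $F$, the constant $2$ in $\av{\Tr M}\le2\av{\Tr\tilde M}$ and in $\wn M\le2\wn{\tilde M}$ is the best possible.
\end{corollary}
\begin{proof}
Take $S=I/(m(m-1))$ with $m>1$. Then $M=mI$ and $A=(1-1/m)F$, so \eqref{E:ring} gives
$\tilde M\preceq\big(m^2/(2m-1)+4m/N+\tau\big)I$.
Let $m\to\infty$ and then $N\to\infty$.
\end{proof}

The same example shows that the best constant in Theorem \ref{T:two}(c) is at least $2$. We do not know its exact value.

\section{Comparisons with Existing Algorithms}
\subsection{Prior Estimates}
The KLA and the ICF also have the form \eqref{E:upd}--\eqref{E:pred} \cite[Section V]{WR}.
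The only change is that the measurement terms of agent $j$ are multiplied by $\omega_{ij}$ for the KLA and by $N\omega_{ij}$ for the ICF.
Several consensus rounds merely replace the weight matrix by a power of it.
For these filters, Lemmas \ref{L:walk} and \ref{L:mem} are unchanged, and \eqref{E:resp} holds with the term $S$ deleted.
That term was used only to obtain \eqref{E:fresh}.
Hence Theorem \ref{T:two}(a) and (b) hold for both filters, with any number of rounds.

\subsection{Posterior Estimates}
Theorem \ref{T:two}(c) relies on the hybrid update, which reports the exact information of the current measurements.
It has no analogue for the KLA.
Take a scalar random walk and a complete graph with weights $1/N$, and let every agent measure the state with variance $r$.
For $k\ge2$ the KLA has $P^{-1}=M^{-1}+1/r$ and $\tilde P=P^2\big(\tilde M/M^2+1/(Nr)\big)$, with $1\le\tilde M\le M$.
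Thus $P/\tilde P\to N$ as $r\to0$, while the averaged ratio of the DHIF never exceeds $5/2$.

\subsection{The Centralized Filter}
The obvious lower bound on a true covariance is the centralized Kalman covariance. It cannot give a network-independent constant.
For a scalar random walk on the uniform ring with $S\to0$, the reported variance is asymptotic to $S^{-1/2}$ and the centralized one to $(NS/3)^{-1/2}$.
Theorem \ref{T:two} shows that such gaps consist of actual error, up to a factor $2$.
Under its hypotheses, no other consistent covariance attached to the same prior estimates can lower $\av{\Tr M}$ by more than half, even with full knowledge of the network.

\section{Boundedness of the Conservativeness}
\subsection{General Dynamics}
\begin{theorem}\label{T:iff}
Fix $F$. There is a constant $C$ such that $\av{\Tr M}\le C\av{\Tr\tilde M}$ for every network satisfying Assumptions \ref{A:noise}--\ref{A:bdd} if and only if $F$ is power bounded.
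In that case one may take $C=4\kappa^4$.
Otherwise the ratio is unbounded already over fixed, connected, undirected, jointly observable networks with constant symmetric weights.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Define
\[
b_{i,k}=\sum_{t=0}^{k-1}\Tr\big(U_{i,k}(t)^\top P_{i,k}U_{i,k}(t)\big),\qquad
\sigma_{i,k}=\sum_{t=1}^{k}\|U^-_{i,k+1}(t)\|_F^2,
\]
and define $b^-_{i,k}$ like $b_{i,k}$, with $U^-$ and $M$ in place of $U$ and $P$.
These arrays are bounded by Lemma \ref{L:walk}.
The joint convexity of $(U,X)\mapsto\Tr(U^\top X^{-1}U)$ and \eqref{E:upd} give $b_{i,k}\le\sum_j\omega^{(k)}_{ij}b^-_{j,k}$.

Write $P=P_{i,k}$, $G=G_{i,k}$ and $M=M_{i,k+1}$, and take $U^-,W^-,\tilde M$ at $(i,k+1)$.
Since $FP=MG$,
\[
P-G^\top(M+I)G=(I-G^\top F)P(I-G^\top F)^\top\succeq0 .
\]
Hence $b^-_{i,k+1}\le\Tr M+b_{i,k}-\sigma_{i,k}$, and Lemma \ref{L:tel} gives
\begin{equation}\label{E:sig}
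\av{\sigma-\Tr M}\le0 .
\end{equation}
Let $L_t=U^-(t)(F^t)^\top$, so that $L_t-L_{t+1}=W^-(t)(F^t)^\top$. By convexity,
\begin{align*}
\Tr(L_t^\top ML_t)-\Tr(L_{t+1}^\top ML_{t+1})
&\le2\Tr\big(L_t^\top M(L_t-L_{t+1})\big)\\
&\le2\kappa^2\|U^-(t)\|_F\|MW^-(t)\|_F\\
&\le\tfrac12\|U^-(t)\|_F^2+2\kappa^4\|MW^-(t)\|_F^2 .
\end{align*}
Sum over $1\le t\le k-1$. Since $L_1=I-M^{-1}$, $L_k=o(1)$ and $MW^-(0)=I$, Lemma \ref{L:resp} gives
\[
\Tr M-2n\le\tfrac12\sigma_{i,k}+2\kappa^4(\Tr\tilde M-n)+o(1).
\]
As $\kappa\ge1$, we obtain $\Tr M-4\kappa^4\Tr\tilde M\le\sigma_{i,k}-\Tr M+o(1)$. Now use \eqref{E:sig}.

\emph{Necessity, Case 1: $F\xi=\lambda\xi$ with $|\xi|=1$ and $|\lambda|>1$.}
Take the path $1-2-3$ with weight $\varepsilon<1/2$ on each edge in both directions.
Only agent $1$ has a sensor, with $H_1=I$ and $R_1=rI$.
Agents $1$ and $2$ then have $\tilde P_{i,k}\preceq P_{i,k}\preceq rI$, and $P_{3,k}\preceq M_{2,k}/\varepsilon$, so Assumption \ref{A:bdd} holds.

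Consider first the limiting recursion at $r=0$. In it, agents $1$ and $2$ have prior covariance $I$ and prior error $-w_k$ at time $k+1$.
The posterior covariance of agent $3$ follows
\[
P\mapsto\big((1-\varepsilon)(FPF^\top+I)^{-1}+\varepsilon I\big)^{-1}=I+(1-\varepsilon)F(P^{-1}+\varepsilon F^\top F)^{-1}F^\top .
\]
This is the Riccati recursion of the detectable pair $(\sqrt{1-\varepsilon}F,\sqrt\varepsilon F)$.
It converges to its stabilizing solution $P$ \cite{AM}, which is smooth in $\varepsilon$ by the implicit function theorem.
Put $Y=\varepsilon P$ and $Z=(I+FYF^\top)^{-1}$. Then $Y=I-(1-\varepsilon)Z$, and the stable closed-loop matrix is $A=\sqrt{1-\varepsilon}ZF$.
With the limiting gains, the error obeys $\eta_{3,k+1}=\sqrt{1-\varepsilon}A\eta_{3,k}-w_k$.

Differentiating in $\varepsilon$ gives $Y'=Z+AY'A^\top$.
Since $0\prec Y\preceq I$, we have $Z\succeq I/(1+\|F\|^2)$, and therefore
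\[
\tilde P\preceq\sum_{t\ge0}A^t(A^t)^\top\preceq(1+\|F\|^2)Y' .
\]
Thus $\int_0^{1/2}\Tr\tilde P\,d\varepsilon<\infty$, and $\varepsilon\Tr\tilde P\to0$ along a sequence $\varepsilon\to0$.
Along it, all three true prior covariances are $o(1/\varepsilon)$.
On the other hand, let $M=FPF^\top+I$. Formula \eqref{E:var} extends to complex vectors, and the choice $u=\xi$, $u'=\xi/\lambda$ gives
\[
\xi^*M^{-1}\xi\le|\lambda|^{-2}\xi^*P^{-1}\xi\le|\lambda|^{-2}(\xi^*M^{-1}\xi+\varepsilon).
\]
Hence $\Tr M\ge(|\lambda|^2-1)/\varepsilon$, and the ratio is unbounded.

Now fix $\varepsilon$ and let $r>0$. We have $I\preceq M_{2,k}\preceq(1+r\|F\|^2)I$ for $k\ge2$.
By induction, $P_{3,k}$ lies between its value at $r=0$ and $1+r\|F\|^2$ times that value.
Also $\Emb|\eta^-_{2,k+1}+w_k|^2=O(r)$.
The coefficients and the input of the stable error recursion above are thus perturbed by amounts that vanish with $r$, uniformly in $k$.
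So the network averages converge to their values at $r=0$, and the ratio is unbounded for $r>0$ too.

\emph{Necessity, Case 2: $F\xi=\lambda\xi$ and $F\xi'=\lambda(\xi'+\xi)$, with $\xi\ne0$ and $|\lambda|=1$.}
Let $\mathcal U$ be the real span of the real and imaginary parts of $\xi$.
Write matrices in blocks according to $\mathcal U\oplus\mathcal U^\perp$.
Then $F_{21}=0$, and $F_{11}$ is similar to an orthogonal matrix, so $F_{11}^\top X_1F_{11}=X_1$ for some $X_1\succ0$.
For small $\delta>0$, put $S_\delta=\operatorname{diag}(\delta^2I,I)$.
For $\beta\in[\delta^2,1]$, let $Y(\beta)$ be the steady-state prior covariance of a Kalman filter with process noise $\beta I$ and a full-state measurement $z$ with noise covariance $S_\delta^{-1}$.
It increases with $\beta$.

Compare this filter with the predictor $\hat x\mapsto F\big((1-\delta)\hat x_1+\delta z_1,\ z_2\big)$, where the subscripts denote blocks.
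The second block of its error has covariance $O(1)$.
The first has transition matrix $(1-\delta)F_{11}$ and a white input of covariance $O(1)$.
By the optimality of the Kalman filter, uniformly in $\beta$,
\begin{equation}\label{E:blocks}
Y_{11}=O(\delta^{-1}),\qquad Y_{22}=O(1),\qquad\text{and hence}\qquad Y_{12}=O(\delta^{-1/2}).
\end{equation}
For a lower bound take $\beta=\delta^2$, $u=\xi+\delta\xi'$ and $u'=u/(\lambda(1+\delta))$.
Then $u-Fu'=\delta^2\xi'/(1+\delta)$ and $u^*S_\delta u=O(\delta^2)$.
Formula \eqref{E:var}, rescaled to process noise $\beta I$, gives
\[
u^*Y^{-1}u\le\beta^{-1}|u-Fu'|^2+(1+\delta)^{-2}\big(u^*Y^{-1}u+u^*S_\delta u\big).
\]
So $u^*Y^{-1}u=O(\delta)$. Consequently $\Tr Y(\beta)$ lies between two fixed positive multiples of $1/\delta$ on all of $[\delta^2,1]$.
By the mean value theorem in the variable $\log\beta$, some $\beta$ in this interval satisfies
\[
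\beta\Tr Y'(\beta)/\Tr Y(\beta)=O\big(1/\log(1/\delta)\big).
\]

Take the uniform ring with $S=\beta S_\delta$.
By scaling, $M=Y(\beta)/\beta$ and the closed-loop matrix $A$ is that of the filter above.
Differentiating the Riccati equation gives $Y'=I+AY'A^\top$, so $Y'(\beta)=M_0$.
Therefore $\Tr M_0/\Tr M\to0$ as $\delta\to0$.
Let $X=\operatorname{diag}(X_1,I)$. The $(1,1)$ block of $(F^\tau)^\top XF^\tau-X$ vanishes.
By \eqref{E:blocks}, the trace of $X$ times the bracket in \eqref{E:ring} is $O(\delta^{-1/2}/\beta)$ for fixed $N$, while $\Tr(XM)$ has order $\delta^{-1}/\beta$.
Lemma \ref{L:ring} now gives
\[
\limsup_{\delta\to0}\frac{\Tr(X\tilde M)}{\Tr(XM)}\le\frac4N .
\]
Since $X\succ0$ does not depend on $N$, the ratio $\Tr M/\Tr\tilde M$ is unbounded.
Every $F$ that is not power bounded falls under one of the two cases.
\end{proof}

\subsection{Constant-Velocity Tracking}
The constant-velocity model falls under Case 2. All agents on the ring are alike, so its worst-agent ratio is unbounded as well.
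However, that construction measures the velocity much more accurately than one position coordinate.
The next theorem shows that position sensors alone cannot make the worst-agent ratio large.
Its proof uses the hole-filling device from elliptic regularity theory \cite{Widman}.

\begin{theorem}\label{T:cv}
Suppose that Assumptions \ref{A:noise}--\ref{A:bdd} hold and that, in the original coordinates,
\[
F=\begin{bmatrix}I&\Delta I\\0&I\end{bmatrix},\quad\Delta>0,\qquad H_i=\begin{bmatrix}H_i'&0\end{bmatrix}\ \text{ for all $i$ and all times}.
\]
Then $\wn P\le C\wn{\tilde P}$ and $\wn M\le C\wn{\tilde M}$, where $C$ depends only on $\Delta$ and $BQB^\top$.
\end{theorem}
\begin{proof}
All constants below depend only on $\Delta$ and $BQB^\top$.
Describe a state $y$ by its position $q$ and by $\nu$, which is $\Delta$ times its velocity.
Then $F(q,\nu)=(q+\nu,\nu)$, and $|y|$ is comparable to $|q|+|\nu|$.

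Let $p=\wn P$. If $p<2$, then \eqref{E:fresh} gives $\tilde P_{i,k}\succeq P_{i,k}/2$ for large $k$.
So let $p\ge2$, and choose $k_0$ such that $P_{j,k}\preceq2pI$ for all $j$ and all $k\ge k_0$.
Take an arbitrarily large $k$ and an agent $i$ with $\|P_{i,k}\|\ge p/2$.
Let $x$ be a unit eigenvector for the largest eigenvalue of $P_{i,k}$.
Let $y_t=(q_t,\nu_t)$ and $\Phi_t$ be as in Lemma \ref{L:walk}. Then $\Phi_t$ is nonincreasing, and
\begin{equation}\label{E:cv0}
\Phi_0\le2/p,\qquad\Emb|y_t|^2\le2p\,\Phi_t\quad(t\le k-k_0).
\end{equation}
Only a range of $t$ that is independent of $k$ will be used.

\textbf{Step 1: $\Phi_t$ decays on the time scale $p^{1/3}$.}
Fix a smooth $\chi:\Rmb\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1/2,\infty)$.
For a window $[t,t+T]$ with $T\ge2$, put $\chi_s=\chi((s-t)/T)$ and $\delta_s=\chi_{s-1}-\chi_s$.
Then $|\delta_s|\le C/T$ and $|\delta_s-\delta_{s+1}|\le C/T^2$.
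The adapted sequence
\[
y'_s=(\chi_sq_s,\ \chi_{s-1}\nu_s+\delta_sq_s)
\]
has $y'_t=y_t$ and $y'_{t+T}=0$.
Write $c_s=y_s-Fy_{s+1}=(c_s^q,c_s^\nu)$. Direct substitution gives
\[
y'_s-Fy'_{s+1}=\chi_sc_s+\big(0,\ \delta_s(\nu_s+\nu_{s+1}+c_s^q)+(\delta_s-\delta_{s+1})q_{s+1}\big).
\]
The sensors see only positions, so $y_s'^\top Sy'_s=\chi_s^2\,y_s^\top Sy_s\le y_s^\top Sy_s$ for $S=S_{i_s,k-s}$.
Sum \eqref{E:dp} over the window for $y'$ and subtract the corresponding equality for $y$.
With $\Lambda=\sum_{s=t}^{t+T-1}\Emb|c_s|^2\le\Phi_t-\Phi_{t+T}$, this gives
\[
\Phi_{t+T}\le\sum_{s=t}^{t+T-1}\Emb|y'_s-Fy'_{s+1}|^2
\le C\Big(\Lambda+\frac1T\max_s\Emb|\nu_s|^2+\frac1{T^3}\max_s\Emb|q_s|^2\Big),
\]
where the maxima are over the window.

By \eqref{E:cv0}, $\Emb|q_s|^2\le Cp\,\Phi_t$.
Furthermore, $q_t-q_{t+T}=\sum_{r=t}^{t+T-1}(\nu_{r+1}+c_r^q)$, and any two velocities in the window differ by at most $\sum_r|c_r^\nu|$.
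Hence $|\nu_s|\le(|q_t|+|q_{t+T}|)/T+C\sum_r|c_r|$, and $\Emb|\nu_s|^2\le C(p\,\Phi_t/T^2+T\Lambda)$.
Altogether, for a constant $C_0\ge1$,
\[
\Phi_{t+T}\le C_0(\Phi_t-\Phi_{t+T})+C_0\,p\,T^{-3}\Phi_t .
\]
Take $T=\lceil(2C_0p)^{1/3}\rceil$. Then $\Phi_{t+T}\le\theta\Phi_t$, where $\theta=(C_0+\frac12)/(C_0+1)<1$.

\textbf{Step 2: this decay forces a large true error.}
Choose a constant integer $\ell$ with $4\theta^\ell\le1/36$ and put $\tau=\ell T$, so that $\tau^3\le Cp$.
By Step 1 and \eqref{E:cv0}, the means $\bar y_t=\Emb y_t$ satisfy $|\bar y_\tau|\le1/6$ and $|\bar y_{2\tau}|\le1/6$.
By Lemma \ref{L:walk}, $\bar c_s\triangleq\bar y_s-F\bar y_{s+1}=W_{i,k}(s)^\top x$.
Since $F^\tau+F^{-\tau}=2I$, telescoping gives
\[
x-2\bar y_\tau+\bar y_{2\tau}=\sum_{s=0}^{\tau-1}F^s\bar c_s-\sum_{s=\tau}^{2\tau-1}F^{s-2\tau}\bar c_s .
\]
The left-hand side has norm at least $1/2$, and $\|F^s\|\le C\tau$ for $|s|\le\tau$.
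By the Cauchy--Schwarz inequality, $\sum_{s<2\tau}|\bar c_s|^2\ge1/(C\tau^3)$.
Lemma \ref{L:resp} now gives
\[
x^\top\tilde P_{i,k}x\ge\frac{p^2}4\sum_{s<2\tau}|\bar c_s|^2\ge\frac pC .
\]
Since $k$ was arbitrarily large, $\wn P\le C\wn{\tilde P}$.
The prior bound follows from $\wn M\le1+\|F\|^2\wn P$ and $\wn{\tilde M}\ge\max\{1,\wn{\tilde P}/\|F^{-1}\|^2\}$.
\end{proof}

\section{Examples}\label{S:ex}
For a scalar random walk on the uniform ring, \eqref{E:ringex} can be summed.
Let $m$ be the reported prior variance, $g=1-1/m$ and $\mu_j=(1+2\cos(2\pi j/N))/3$. Then
\[
\tilde m=\frac1{1-g^2}+\frac{3g}N\sum_{j=0}^{N-1}\frac{\mu_j^2}{1-g^2\mu_j^2},
\qquad\lim_{m\to\infty}\frac m{\tilde m}=\frac{2N}{N+3}.
\]
The limit is $1$ for $N=3$, about $1.54$ for $N=10$, and about $1.94$ for $N=100$.

An individual agent can be arbitrarily conservative, even for a scalar random walk.
Let two agents without sensors each receive the measurements of a different sensor, and let their steady-state prior variances be $m_a$ and $m_b$.
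A third agent without a sensor hears only these two, and gives them the weights $\varepsilon$ and $1-\varepsilon$.
As $m_b\to\infty$, its reported posterior variance tends to $m_a/\varepsilon$, while its true one tends to at most $m_a$.
This is why the ratio bounds are stated for the average and for the worst agent.

The ten-agent tracking example of \cite[Section VII]{WR} has constant-velocity dynamics, nonsingular process noise and position sensors.
Theorem \ref{T:cv} applies to it, and the same constant serves every other network of position sensors that tracks this target under Assumptions \ref{A:noise}--\ref{A:bdd}.

\section{Conclusions}
A converse to the consistency of the DHIF has been established for nonsingular process noise, data-independent networks and bounded reported covariances.
For random walks, the reported prior error exceeds the true one by at most the sharp factor $2$, in the network average and for the worst agent.
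A network-independent factor for the averaged prior errors has been shown to exist exactly for power-bounded dynamics.
A worst-agent factor has been obtained for constant-velocity tracking with position sensors.
The best constants in Theorems \ref{T:two}(c), \ref{T:iff} and \ref{T:cv}, and an averaged form of Theorem \ref{T:cv}, remain open.

\begin{thebibliography}{99}
\bibitem{CI} S. J. Julier and J. K. Uhlmann, ``A non-divergent estimation algorithm in the presence of unknown correlations,'' in \emph{Proc. American Control Conf.}, 1997.
\bibitem{WR} S. Wang and W. Ren, ``On the consistency and confidence of distributed dynamic state estimation in wireless sensor networks,'' in \emph{Proc. 54th IEEE Conf. Decision and Control}, 2015, arXiv:1508.03351.
\bibitem{KLA} G. Battistelli and L. Chisci, ``Kullback--Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability,'' \emph{Automatica}, vol. 50, no. 3, 2014.
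\bibitem{ICF} A. T. Kamal, J. A. Farrell, and A. K. Roy-Chowdhury, ``Information weighted consensus filters and their application in distributed camera networks,'' \emph{IEEE Trans. Autom. Control}, vol. 58, no. 12, 2013.
\bibitem{WR18} S. Wang and W. Ren, ``On the convergence conditions of distributed dynamic state estimation using sensor networks: A unified framework,'' \emph{IEEE Trans. Control Syst. Technol.}, vol. 26, no. 4, 2018.
\bibitem{He} X. He, W. Xue, and H. Fang, ``Consistent distributed state estimation with global observability over sensor network,'' \emph{Automatica}, vol. 92, 2018, arXiv:1711.04993.
\bibitem{Hu} Z. Hu, B. Chen, C. Sun, and L. Yu, ``Covariance-intersection-based distributed Kalman filtering: Stability problems revisited,'' arXiv:2504.05681, 2025.
\bibitem{Qian} J. Qian, P. Duan, Z. Duan, and L. Shi, ``Harmonic-coupled Riccati equation and its applications in distributed filtering,'' arXiv:2211.11247, 2022.
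\bibitem{Lyu} X. Lyu, G. Wen, L. Shi, P. Duan, and Z. Duan, ``Performance analysis of distributed filtering under mismatched noise covariances,'' arXiv:2408.06695, 2024.
\bibitem{Rein} M. Reinhardt, B. Noack, P. O. Arambel, and U. D. Hanebeck, ``Minimum covariance bounds for the fusion under unknown correlations,'' \emph{IEEE Signal Process. Lett.}, vol. 22, no. 9, 2015.
\bibitem{Julier} S. J. Julier, ``Estimating and exploiting the degree of independent information in distributed data fusion,'' in \emph{Proc. Int. Conf. Information Fusion}, 2009.
\bibitem{Blackwell} D. Blackwell, ``Finite non-homogeneous chains,'' \emph{Ann. of Math.}, vol. 46, 1945.
\bibitem{Touri} B. Touri and A. Nedi\'c, ``Product of random stochastic matrices,'' \emph{IEEE Trans. Autom. Control}, vol. 59, no. 2, 2014.
\bibitem{Carlen} E. A. Carlen, ``Trace inequalities and quantum entropy: An introductory course,'' \emph{Contemp. Math.}, vol. 529, 2010.
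\bibitem{HP} F. Hansen and G. K. Pedersen, ``Jensen's operator inequality,'' \emph{Bull. London Math. Soc.}, vol. 35, no. 4, 2003.
\bibitem{Costa} O. L. V. Costa, M. D. Fragoso, and R. P. Marques, \emph{Discrete-Time Markov Jump Linear Systems}. Springer, 2005.
\bibitem{AM} B. D. O. Anderson and J. B. Moore, \emph{Optimal Filtering}. Prentice-Hall, 1979.
\bibitem{Widman} K.-O. Widman, ``H\"older continuity of solutions of elliptic systems,'' \emph{Manuscripta Math.}, vol. 5, 1971.
\end{thebibliography}
\end{document}
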